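\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\svec}{svec}
\newcommand{\RR}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\EE}{\mathbb E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cU}{\mathcal U}
\newcommand{\cY}{\mathcal Y}
\newcommand{\fro}{\mathrm F}
\newcommand{\step}[1]{\medskip\noindent\textbf{Step #1.}}

\title{On the Bilevel Optimality of Actor-Critic: Sharp Ratios and Inapproximability for Linear Quadratic Regulator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Actor-critic is often described as a first-order method for a bilevel program in which the actor minimizes the on-policy average of the critic. For the ergodic linear quadratic regulator, Yang, Chen, Hong and Wang proved that actor-critic converges to the optimal policy, and read this as a guarantee for the bilevel program. We determine what that guarantee is and limit how far it can be improved. In state dimension $d$, the worst-case approximation ratio of actor-critic for the program lies between $4d^2$ and $4d^2+1$. When the optimal value is at most $\tau$ times the one-step state cost, the ratio is of exact order $\min\{d^2,d\log(1+\tau/d)\}$. No method that keeps the control cost within a constant factor of optimal achieves a better order. Even without that requirement, the program is NP-hard to approximate within $d^{1-\epsilon}$, for a known single-input system with unconstrained state feedback.
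\end{abstract}

\section{Introduction}

Actor-critic \citep{konda} updates a policy together with an estimate of its action-value function. Since one update depends on the solution of the other, the algorithm is commonly viewed as bilevel optimization. \citet{yang} developed this view for the linear quadratic regulator (LQR) with ergodic cost. In their bilevel program, the lower level evaluates the current policy, and the upper level minimizes the resulting critic, averaged over the stationary distribution of that policy. They proved that natural actor-critic converges linearly to the Riccati gain $K^*$. They also presented this theorem as a guarantee for the bilevel program, and as a step toward understanding a class of problems that is NP-hard in general.

In this paper we ask how far the second conclusion can be taken. Let $J$ be the ergodic cost and $U$ the upper-level objective. The gain $K^*$ minimizes $J$ but in general does not minimize $U$, because the actor ignores its own effect on the stationary distribution. We first prove that $U(K^*)\le(4d^2+1)\inf U$ for every system with $d$ states, however ill-conditioned. We then construct systems on which the ratio approaches $4d^2$, and find the exact order of the ratio at every level of conditioning. The latter lower bound applies to all policies whose cost $J$ is within a constant factor of optimal. Finally, we show that abandoning $J$ does not remove the polynomial loss. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm has ratio $d^{1-\epsilon}$. Unconditionally, no actor driven only by the critic matrices has ratio $o(d/\log d)$. The convergence theorem of \citet{yang} for $J$ is unaffected by these results.

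Two bodies of earlier work are relevant.

\medskip\noindent (i) Building on \citet{fazel} and \citet{yang}, later analyses of actor-critic for LQR use a single timescale \citep{zhou,chen} and reduce the sample complexity to $\widetilde O(1/\epsilon)$ \citep{zhou,ju}. All of these algorithms target $K^*$, so our ratio applies to each of them. \citet{wen} and \citet{zheng} study Stackelberg corrections to the actor's gradient. \citet{hong} analyze a bilevel formulation whose upper level uses a fixed state distribution. With a fixed distribution the gap studied here disappears.

\medskip\noindent (ii) We will see that $U$ is a time-weighted quadratic cost, or equivalently a squared Hilbert--Schmidt Hankel norm \citep{hanzon}. Choosing a constant gain for such a cost is a classical design problem, usually treated through necessary conditions and local iterations \citep{man,lewis}. We know of no earlier approximation ratio or inapproximability factor for it. Our upper bound uses the classical bound on a transfer function by twice the sum of its Hankel singular values \citep{enns,glover}. Our examples use the familiar fact that widely separated time constants make this bound tight. Stabilization by a constrained gain is NP-hard \citep{blondel}, and so is unconstrained static output feedback \citep{lofberg,ahmadi,barkai}. We borrow from \citet{ahmadi} the strategy of packing simultaneous stability conditions into a single one, and prove the robust version that we need. In our problem the whole state is observed and stabilization is trivial. The hard instance is encoded in the noise covariance.

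\medskip\noindent\textbf{Notation.} We write $|\cdot|$ for the Euclidean norm of a vector or a sequence. The operator, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_\fro$ and $\|\cdot\|_*$. We put $H_T=\sum_{t=1}^T1/t$, with $H_0=0$. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences.

\section{Background}

\subsection{Linear Quadratic Regulator}

The state $x_t\in\RR^d$ and the action $u_t\in\RR^k$ obey
\[
x_{t+1}=Ax_t+Bu_t+\epsilon_t,\qquad \epsilon_t\sim N(0,\Psi)\ \text{i.i.d.},
\]
and the one-step cost is $x^\top Qx+u^\top Ru$. Here $Q,R,\Psi\succ0$ and $(A,B)$ is stabilizable. The policy $\pi_K$ draws $u\sim N(-Kx,\sigma^2I)$, where $\sigma>0$. We call $K$ stable if $M_K=A-BK$ has spectral radius below one. For such $K$, put $\Psi_\sigma=\Psi+\sigma^2BB^\top$ and define
\[
\Sigma_K=\Psi_\sigma+M_K\Sigma_KM_K^\top,\qquad P_K=Q+K^\top RK+M_K^\top P_KM_K .
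\]
The stationary state distribution is $\rho_K=N(0,\Sigma_K)$. By Proposition 3.1 of \citet{yang}, the ergodic cost and the matrix of the quadratic part of the action-value function are
\begin{equation}\label{eq:JTheta}
J(K)=\tr(P_K\Psi_\sigma)+\sigma^2\tr R,\qquad
\Theta_K=\diag(Q,R)+(A\ \ B)^\top P_K(A\ \ B).
\end{equation}
Let $K^*$ minimize $J$, and write $P^*=P_{K^*}$ and $R_*=R+B^\top P^*B$. These matrices do not depend on $\Psi$ or $\sigma$. The Riccati equation is equivalent to the identity
\begin{equation}\label{eq:square}
x^\top Qx+u^\top Ru+(Ax+Bu)^\top P^*(Ax+Bu)=x^\top P^*x+(u+K^*x)^\top R_*(u+K^*x).
\end{equation}

\subsection{Actor-Critic as Bilevel Optimization}\label{sec:bilevel}

Natural actor-critic estimates $\Theta_K$ by some $\widehat\Theta$ and updates $K\leftarrow K-\gamma(\widehat\Theta^{22}K-\widehat\Theta^{21})$. Let $\phi(x,u)=\svec(zz^\top)$, where $z=(x,u)$ and $\svec$ is the isometric vectorization of symmetric matrices. The bilevel program in \S3.2 of \citet{yang} is
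\begin{equation}\label{eq:bilevel}
\mathop{\rm minimize}_K\ \ \EE_{x\sim\rho_K,\,u\sim\pi_K}\langle\phi(x,u),\vartheta^2\rangle
\quad\text{subject to}\quad \vartheta=(\vartheta^1,\vartheta^2)\ \text{evaluates }\pi_K .
\end{equation}
The lower level is a convex-concave saddle problem whose primal solution is $\vartheta=(J(K),\svec\Theta_K)$. We denote by $U(K)$ the upper-level objective at this solution, and by $U^*$ its infimum over stable gains.

The projection radii in \citet{yang} are chosen for gains with $J(K)\le J(K_0)$, where $K_0$ is the initial gain. Restricting \eqref{eq:bilevel} to that set changes none of our results, since each construction below comes with a $K_0$ for which the comparison gain lies in the set.

\section{The Bilevel Program for LQR}

For a sequence of matrices $V=(V_t)_{t\ge0}$, define the time-weighted energy
\[
D(V)=\sum_{t\ge0}(t+1)\|V_t\|_\fro^2 .
\]
We also introduce the normalized system
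\[
\bar A=(P^*)^{1/2}M_{K^*}(P^*)^{-1/2},\qquad \bar B=(P^*)^{1/2}BR_*^{-1/2}.
\]

\begin{proposition}\label{prop:U}
For every stable $K$,
\begin{gather}
U(K)=\tr(P_K\Sigma_K)+\sigma^2\tr(R+B^\top P_KB)\ \ge\ J(K),\label{eq:U1}\\
\tr(P_K\Sigma_K)=\sum_{t\ge0}(t+1)\tr\bigl[(Q+K^\top RK)M_K^t\Psi_\sigma(M_K^t)^\top\bigr].\label{eq:U2}
\end{gather}
Let $X_t=(P^*)^{1/2}M_K^t\Psi_\sigma^{1/2}$ and $V_t=R_*^{1/2}(K^*-K)M_K^t\Psi_\sigma^{1/2}$. Then $X_{t+1}=\bar AX_t+\bar BV_t$, $P_K\succeq P^*$, and
\begin{equation}\label{eq:U3}
\tr(P_K\Psi_\sigma)=\|X_0\|_\fro^2+\sum_{t\ge0}\|V_t\|_\fro^2,\qquad
\tr(P_K\Sigma_K)=\sum_{t\ge0}\|X_t\|_\fro^2+D(V).
\end{equation}
\end{proposition}

Thus the cost that a disturbance causes $t$ steps after its arrival is counted once by $J$ and $t+1$ times by $U$. The difference between the two objectives depends on how large the total effect of a control sequence can be when $D$ is small. The next two lemmas bound this effect from above and from below.

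\begin{lemma}\label{lem:hankel}
Let $V$ decay geometrically, and let $\cH_V=(V_{i+j})_{i,j\ge0}$ be its block Hankel matrix. Then $\|\cH_V\|_\fro^2=D(V)$, and
\[
\sup_{|\zeta|=1}\Bigl\|\sum_{t\ge0}V_t\zeta^t\Bigr\|\le2\|\cH_V\|_*,\qquad
\sum_{t<T}\|V_t\|\le\sqrt{H_T\,D(V)} .
\]
\end{lemma}

\begin{lemma}\label{lem:ramp}
Let $\mu_l=1-\alpha\eta^l$ for $l=1,\dots,m$, where $0<\alpha\le1$ and $0<\eta\le1/2$. The sequence
\begin{equation}\label{eq:ramp}
v^\circ_t=\frac1m\sum_{l=1}^m(1-\mu_l)\mu_l^t
\end{equation}
sums to one and has $D(v^\circ)\le3/m$. Moreover, $D(v^\circ)\to1/(4m)$ as $\eta\to0$.
\end{lemma}

These three statements are proved in Appendix \ref{app}.

\section{Theoretical Results}

By \eqref{eq:U3}, $J(K)-J(K^*)\ge\sigma_{\min}(\Psi)\sigma_{\min}(R)\|K-K^*\|_\fro^2$. Since $U$ is smooth near $K^*$, a gain that is $\epsilon$-optimal for $J$ has $U(K)=U(K^*)+O(\sqrt\epsilon)$ as $\epsilon\to0$. The value that actor-critic attains in \eqref{eq:bilevel} is therefore $U(K^*)$. We measure conditioning by a number $\tau\ge1$ with $P^*\preceq\tau Q$.

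\begin{theorem}[Approximation guarantee]\label{thm:upper}
Every system with $d$ states and $P^*\preceq\tau Q$ satisfies
\[
U(K^*)\le\Bigl(1+\min\bigl\{4d^2,\ 3d\log(1+\tau/d)\bigr\}\Bigr)\,U^* .
\]
\end{theorem}
\begin{proof}The proof is in \S\ref{sec:upper}.\end{proof}

The factor $4d^2+1$ is independent of the number of inputs, the noise, the cost matrices and the stability margin. The next theorem shows that both terms of the minimum are needed.

\begin{theorem}[Matching lower bounds]\label{thm:lower}
Let $d\ge1$.
\begin{enumerate}
\item[(i)] For every $\epsilon>0$, there are a single-input system with $d$ states and a stable gain $K^\circ$ such that $U(K^*)\ge(4d^2-\epsilon)\,U(K^\circ)$.
\item[(ii)] For all $\tau\ge1$ and $\beta\ge1$, there is a single-input system with $d$ states and $P^*\preceq\tau Q$ on which every stable $K$ with $J(K)\le\beta J(K^*)$ satisfies
\[
U(K)\ge\frac c\beta\,\min\bigl\{d^2,\ d\log(1+\tau/d)\bigr\}\,U^* .
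\]
\end{enumerate}
\end{theorem}
\begin{proof}The proof is in \S\ref{sec:lower}.\end{proof}

In part (i), actor-critic started at $K_0=K^\circ$ increases its own upper-level objective by a factor of nearly $4d^2$. Part (ii) concerns policies, so it holds for algorithms with unlimited data and computation. Any method that retains even a constant-factor guarantee for $J$ has a worst-case ratio for $U$ of at least the same order as actor-critic. It remains to consider methods that give up $J$ altogether.

\begin{theorem}[Inapproximability]\label{thm:hard}\leavevmode
\begin{enumerate}
\item[(i)] Fix $\epsilon\in(0,1)$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm takes rational $(A,B,Q,R,\Psi,\sigma)$ and a stable $K_0$, and always returns a stable rational $K$ with $U(K)\le d^{1-\epsilon}U^*$. This holds even if $k=1$ and $(A,B)$ is a fixed controllable pair of zero-one matrices for each $d$.
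\item[(ii)] For every large $d$, there are two systems with $d$ states that differ only in $\Psi$, such that every stable $K$ has $U(K)\ge c\,(d/\log d)\,U^*$ on at least one of them.
\end{enumerate}
\end{theorem}
\begin{proof}[Proof Sketch]
The plant is an integrator whose last $d$ values form the state. By Lemma \ref{lem:ramp}, a gain with $m$ widely separated slow poles can steer the integrator to zero at cost $O(1/m)$. We add weak noise in a chosen subspace. A gain can afford two or more slow poles only if they are nearly decoupled from this noise, and such decoupling requires a solution of an NP-complete problem. With at most one slow pole the cost is $\Omega(1/\log d)$. The full proof is in \S\ref{sec:hard}.
\end{proof}

By \eqref{eq:JTheta}, $\Theta_K$ does not depend on $\Psi$. Hence part (ii) applies to every actor whose only feedback is the matrices $\Theta_K$, even if it obtains them exactly for arbitrarily many adaptively chosen gains. A randomized actor of this kind suffers the stated ratio with probability at least $1/2$ on one of the two systems.

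The source of these losses is the distribution $\rho_K$ in \eqref{eq:bilevel}. If it is replaced by $N(0,\Psi_\sigma)$, the objective becomes $J(K)+\sigma^2\tr(B^\top P_KB)$, which $K^*$ minimizes. If it is replaced by $(1-\lambda)N(0,\Psi_\sigma)+\lambda\rho_K$, the objective lies between $\lambda U$ and $U$. All our lower bounds then persist up to the factor $\lambda$.

\section{Proofs of the Main Results}

\subsection{Proof of Theorem \ref{thm:upper}}\label{sec:upper}
\begin{proof}
Fix a stable $K$, and take $X_t,V_t$ from Proposition \ref{prop:U}. The corresponding trajectory for $K^*$ is $X_t^*=\bar A^tX_0$. We first bound the difference of the two trajectories and then compare the objectives.

\step1 In normalized coordinates, \eqref{eq:square} and $P^*\preceq\tau Q$ give
\begin{equation}\label{eq:diss}
|\bar Ax+\bar Bv|^2\le(1-1/\tau)|x|^2+|v|^2 .
\end{equation}
In particular $\|(\bar A\ \ \bar B)\|\le1$, so $\bar B\bar B^\top\preceq I-\bar A\bar A^\top$. Telescoping gives $\sum_t\bar A^t\bar B\bar B^\top(\bar A^t)^\top\preceq I$, and therefore
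\begin{equation}\label{eq:h2}
\sum_{t\ge0}\|\bar A^t\bar B\|_\fro^2\le d .
\end{equation}
For a geometrically decaying input $W$, let $E_t=\sum_{s<t}\bar A^{t-1-s}\bar BW_s$ be the response from the zero state, and put $\mathcal E(W)=(\sum_t\|E_t\|_\fro^2)^{1/2}$. We have
\begin{equation}\label{eq:two}
\mathcal E(W)^2\le d\sup_{|\zeta|=1}\Bigl\|\sum_tW_t\zeta^t\Bigr\|^2,\qquad
\mathcal E(W)^2\le\tau\sum_t\|W_t\|_\fro^2 .
\end{equation}
The first bound follows from Parseval's identity and \eqref{eq:h2}. The second follows by summing \eqref{eq:diss} over time and over the columns of $E_t$.

The matrix $\cH_V$ has rank at most $d$, since $V_{i+j}$ factors through $M_K^i\cdot M_K^j$. Thus $\|\cH_V\|_*^2\le d\,D(V)$, and Lemma \ref{lem:hankel} with \eqref{eq:two} yields $\mathcal E(V)^2\le4d^2D(V)$.

Alternatively, split $V=V'+V''$, where $V'$ is supported on $t<T$ and $V''$ on $t\ge T$. Apply the first bound of \eqref{eq:two} to $V'$ and the second to $V''$. By Lemma \ref{lem:hankel} and Cauchy--Schwarz,
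\[
\mathcal E(V)\le\sqrt{dH_TD(V')}+\sqrt{\frac{\tau D(V'')}{T+1}}\le\Bigl(dH_T+\frac\tau{T+1}\Bigr)^{1/2}D(V)^{1/2}.
\]
Take $y=\tau/d$ and $T=\lfloor y\rfloor$. Then $H_T+y/(T+1)$ equals $y$ if $y<1$, and is at most $2+\log y$ otherwise. In both cases it is at most $3\log(1+y)$. Hence
\[
\mathcal E(V)^2\le\Lambda\,D(V),\qquad \Lambda=\min\{4d^2,3d\log(1+\tau/d)\}.
\]

\step2 The sequence $X_t-X_t^*$ is the response to $V$. By \eqref{eq:U3}, the triangle inequality and Cauchy--Schwarz,
\[
\tr(P^*\Sigma_{K^*})=\sum_t\|X_t^*\|_\fro^2\le\Bigl[\Bigl(\sum_t\|X_t\|_\fro^2\Bigr)^{1/2}+\sqrt{\Lambda D(V)}\Bigr]^2\le(1+\Lambda)\tr(P_K\Sigma_K).
\]
The other term of \eqref{eq:U1} is smallest at $K^*$, because $P^*\preceq P_K$. Thus $U(K^*)\le(1+\Lambda)U(K)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}\label{sec:lower}
\begin{proof}
We show that the normalized system can be prescribed freely and that \eqref{eq:ramp} can be generated by a constant gain. We then make two choices of system.

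\step1 We use the following converse to \eqref{eq:square}.

\begin{lemma}\label{lem:realize}
Let $\bar A\in\RR^{d\times d}$ and $\bar B\in\RR^d$ satisfy $\|(\bar A\ \ \bar B)\|^2\le1-1/\tau$. There are $A,B,Q,R$ with $Q\succeq I/\tau$, $R>0$, $P^*=I$, $R_*=1$, $M_{K^*}=\bar A$ and $B=\bar B$.
\end{lemma}
\begin{proof}
The form $|x|^2+v^2-|\bar Ax+\bar Bv|^2$ is at least $(|x|^2+v^2)/\tau$. Completing the square in $v$ writes it as $x^\top Qx+R(v-Gx)^2$, with $Q\succeq I/\tau$ and $R>0$. Put $A=\bar A+\bar BG$, $B=\bar B$ and $u=v-Gx$. Then
\[
x^\top Qx+Ru^2+|Ax+Bu|^2=|x|^2+(u+Gx)^2 .
\]
So $I$ solves the Riccati equation with gain $G$, and $A-BG=\bar A$ is stable.
\end{proof}

Given such a system and a vector $x_0\ne0$, we take $\Psi=x_0x_0^\top+\delta I$ and $\sigma^2=\delta$. For a stable $K$, let $x_{t+1}=\bar Ax_t+\bar Bv_t$ with $v_t=(K^*-K)x_t$. By Proposition \ref{prop:U},
\begin{equation}\label{eq:limit}
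J(K)\ge|x_0|^2+\sum_tv_t^2,\qquad U(K)\ge\sum_t|x_t|^2+D(v).
\end{equation}
For each fixed $K$, both sides of each inequality have the same limit as $\delta\to0$.

Suppose that $\bar A$ has dimension $n\ge m$ and distinct eigenvalues, and that $\bar B$ has a nonzero component along every eigenvector. Take $\mu_1,\dots,\mu_m$ from Lemma \ref{lem:ramp}, and suppose that none is an eigenvalue of $\bar A$. Extend them to distinct numbers $\mu_1,\dots,\mu_n\in(0,1)$ with the same property. The vectors $g_l=(\mu_lI-\bar A)^{-1}\bar B$ form a basis, by the Cauchy determinant formula. Define $K^\circ$ by $(K^*-K^\circ)g_l=1$ for all $l$. Since $\bar Ag_l+\bar B=\mu_lg_l$, this gain is stable, and it generates the trajectory
\begin{equation}\label{eq:xramp}
x_t^\circ=\frac1m\sum_{l=1}^m(1-\mu_l)\mu_l^t\,(\mu_lI-\bar A)^{-1}\bar B
\end{equation}
with input $v^\circ$. We always choose $x_0=x_0^\circ$.

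To obtain a contraction, start from a stable controllable pair $(A_0,b)$. Let $\Gamma$ solve $\Gamma=A_0\Gamma A_0^{\mathsf H}+bb^{\mathsf H}$, where $\mathsf H$ denotes the conjugate transpose, and put $|x|_\Gamma^2=x^{\mathsf H}\Gamma^{-1}x$. The matrix $(\Gamma^{-1/2}A_0\Gamma^{1/2}\ \ \Gamma^{-1/2}b)$ has orthonormal rows. Hence for $0<\varrho<1$ and $0<\theta\le1$, the pair $\bar A=\varrho A_0$, $\bar B=\varrho\theta b$ satisfies
\begin{equation}\label{eq:contr}
|\bar Ax+\bar Bv|_\Gamma^2\le\varrho^2\bigl(|x|_\Gamma^2+\theta^2v^2\bigr).
\end{equation}
We apply Lemma \ref{lem:realize} in coordinates orthonormal for $|\cdot|_\Gamma$. We keep computing in the original coordinates, where the state norm in \eqref{eq:limit} is $|\cdot|_\Gamma$.

\step2 For part (i), take $n=m=d$, $\mu_l=1-\eta^l$, $\theta=1$, and
\[
A_0=\diag(1-h,1-2h,\dots,1-dh),\qquad b=\sqrt h\,(1,\dots,1)^\top .
\]
Fix $\eta$ and take $h>0$ small. As $h\to0$, $\Gamma$ tends to the positive definite Cauchy matrix with entries $1/(i+j)$. Also
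\[
\Phi=\frac1m\sum_{l=1}^m(1-\mu_l)(A_0-\mu_lI)^{-1}\longrightarrow I .
\]
Let $\delta\to0$ and then $\varrho\to1$. Then $x_0\to-\Phi b$, and since $\Phi$ commutes with $A_0$,
\[
U(K^*)\longrightarrow\sum_t|A_0^t\Phi b|_\Gamma^2=\tr(\Gamma^{-1}\Phi\Gamma\Phi).
\]
This tends to $d$ as $h\to0$. In the same limits $\sum_t|x_t^\circ|_\Gamma^2=O(h)$ by \eqref{eq:xramp}, so $U(K^\circ)\to D(v^\circ)$. Finally let $\eta\to0$. By Lemma \ref{lem:ramp}, the ratio $U(K^*)/U(K^\circ)$ tends to $4d^2$.

\step3 For part (ii), put $T=\lfloor\tau\rfloor$. If $T<32$, then $d\log(1+\tau/d)\le\tau<32$, and the claim holds for any system with $A=0$ once $c\le1/32$. Otherwise let $n$ be the largest odd integer not exceeding $\min\{d,T/32\}$, and set
\[
m=\min\bigl\{n,\lfloor\log_2(T/(16n))\rfloor\bigr\}\ge1 .
\]
If $d\le T/32$, then $n\ge d/2$ and $\lfloor\log_2(T/(16n))\rfloor\ge c\log(1+\tau/d)$. If $d>T/32$, then $n\ge T/96$ and $d\log(1+\tau/d)\le2T$. In both cases
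\begin{equation}\label{eq:nm}
nm\ge c\min\{d^2,d\log(1+\tau/d)\}.
\end{equation}

Take $\mu_l=1-2^{-l}$, $\varrho^2=1-1/T$, $\theta^2=1/(128\beta)$, and
\[
A_0=\diag\bigl(\varrho\,e^{2\pi\mathrm ij/T}:\ |j|\le(n-1)/2\bigr),\qquad b=T^{-1/2}(1,\dots,1)^\top .
\]
The state space is the invariant real $n$-dimensional subspace in which coordinates $j$ and $-j$ are conjugate. We append $d-n$ coordinates on which $\bar A$, $\bar B$ and $x_0$ vanish. The vectors $a_t=(e^{2\pi\mathrm ijt/T})_j$ satisfy $\sum_ta_ta_t^{\mathsf H}=TI$ over any $T$ consecutive times. Since $\Gamma=T^{-1}\sum_t\varrho^{2t}a_ta_t^{\mathsf H}$ and $1/4\le\varrho^{2T}\le1/2$, we get $I/4\preceq\Gamma\preceq2I$.

The eigenvalues $\lambda_j=(1-1/T)e^{2\pi\mathrm ij/T}$ of $\bar A$ satisfy $|1-\lambda_j|\le4n/T\le2^{-m}/4$. Hence $(1-\mu_l)/(\lambda_j-\mu_l)$ lies within $1/3$ of $1$ for all $l\le m$. By \eqref{eq:xramp},
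\[
|x_0|^2\ge\frac{\theta^2n}{3T},\qquad
\sum_t|x_t^\circ|_\Gamma^2\le4\cdot\frac{16}9\cdot\frac{\theta^2n}{Tm^2}\Bigl(\sum_{l=1}^m2^{l/2}\Bigr)^2\le\frac1m .
\]
The second estimate uses $\sum_t\mu_l^{2t}\le2^l$ and $(\sum_{l\le m}2^{l/2})^2\le12\cdot2^m$. For small $\delta$ we therefore have $U^*\le U(K^\circ)\le5/m$ and $J(K^*)\le2|x_0|_\Gamma^2\le8|x_0|^2$.

Now let $J(K)\le\beta J(K^*)$. By \eqref{eq:limit}, $\sum_tv_t^2\le8\beta|x_0|^2$. Summing \eqref{eq:contr} along the sequence $x_t-\bar A^tx_0$, which starts at zero, gives
\[
\sum_t|x_t-\bar A^tx_0|_\Gamma^2\le T\theta^2\sum_tv_t^2\le\frac{T|x_0|^2}{16}.
\]
On the other hand,
\[
\sum_t|\bar A^tx_0|_\Gamma^2\ge\frac12\sum_t(1-1/T)^{2t}|x_0|^2\ge\frac{T|x_0|^2}4 .
\]
The triangle inequality yields $U(K)\ge\sum_t|x_t|_\Gamma^2\ge T|x_0|^2/16\ge\theta^2n/48$. Thus $U(K)/U^*\ge\theta^2nm/240$, and \eqref{eq:nm} finishes the proof. In both parts one may take $K_0=K^\circ$.
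\end{proof}

\subsection{Proof of Theorem \ref{thm:hard}}\label{sec:hard}
\begin{proof}
Step 1 describes the plant, and Step 2 proves a lower bound valid for all gains. Step 3 encodes an NP-complete problem in a subspace. Steps 4 and 5 prove the two parts of the theorem. Throughout, $d$ exceeds an absolute constant.

\step1 The state is $x_t=(\xi_t,\xi_{t-1},\dots,\xi_{t-d+1})$, and the noiseless dynamics are $\xi_{t+1}=\xi_t+u_t$. We identify $w\in\CC^d$ with the polynomial $w(\zeta)=\sum_{j<d}w_j\zeta^j$. Polynomials act on sequences by $(w\xi)_t=\sum_jw_j\xi_{t-j}$, so $(w\xi)_t=w^\top x_t$. Under $u_t=-Kx_t$,
\[
(\chi\xi)_t=0\quad(t\ge1),\qquad \chi(\zeta)=1-\zeta+\zeta K(\zeta)=\det(I-\zeta M_K).
\]
Stable gains correspond exactly to real polynomials $\chi$ of degree at most $d$ with $\chi(0)=1$ and no zeros in the closed unit disc.

Let $u^y$ be the noiseless input sequence from the initial state $y$. For $\Psi_0=\sum_iy_iy_i^\top$, put $U_0(K;\Psi_0)=\sum_iD(u^{y_i})$, which is linear in $\Psi_0$. We use the data
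\begin{equation}\label{eq:data}
R=1,\qquad Q=\delta I,\qquad \sigma^2=\delta,\qquad \Psi=\Psi_0+\delta I,\qquad 0<\delta\le1 .
\end{equation}
By \eqref{eq:U1} and \eqref{eq:U2},
\begin{equation}\label{eq:reg}
U_0(K;\Psi_0)\le U(K)\le U_0(K;\Psi_0)+\delta\,\Upsilon(K,\Psi_0),
\end{equation}
where $\Upsilon(K,\Psi_0)$ is the value of $U(K)$ at $\delta=1$. Indeed, $U(K)$ is a polynomial in $\delta$ with nonnegative coefficients and constant term $U_0(K;\Psi_0)$.

\step2 Let $\cY\subseteq\RR^d$ be a subspace, and let $\Pi$ be the orthogonal projection onto $\cY^\perp$. Call $\cY$ \emph{separated} if $|\Pi w|\ge|w|/d$ for every $w\in\CC^d$ without zeros in the open unit disc.

\begin{lemma}\label{lem:slow}
Suppose that $\cY$ is separated, $K$ is stable, and $U_0(K;\Pi)\le d^7$. Then every initial state $x$ with $\xi_0=1$ has $D(u^x)\ge c/\log d$.
\end{lemma}
\begin{proof}
Order the eigenvalues of $M_K$ as $|\lambda_1|\ge\dots\ge|\lambda_d|$, and let $S$ be the left shift on sequences. We first show that $\lambda_2$ is bounded away from the unit circle.

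Put $q(\zeta)=\prod_{i\ge3}(1-\lambda_i\zeta)$ and $w=(1-\zeta)q$. This polynomial has degree below $d$ and no zeros in the open unit disc. From any initial state $y$, the sequence $h_t=(w\xi)_t$, $t\ge0$, satisfies $(S-\lambda_1)(S-\lambda_2)h=0$. On the two-dimensional space of solutions of this recursion, $S$ is a contraction in the $\ell_2$ norm with determinant $\lambda_1\lambda_2$. Its smallest singular value is thus at least $|\lambda_1\lambda_2|$, and
\begin{equation}\label{eq:h}
|w^\top y|^2=|h|^2-|Sh|^2\le(1-|\lambda_1\lambda_2|^2)\,|h|^2 .
\end{equation}
The sequence $h$ is obtained by applying $q$ to the increments of $\xi$. The increments within the initial state have norm at most $2|y|$, and the later ones form $u^y$. Each coefficient of $q$ is a partial sum of coefficients of $w$, so $\sum_j|q_j|\le d^{3/2}|w|$. Young's inequality gives $|h|^2\le d^3|w|^2(4|y|^2+D(u^y))$. Summing \eqref{eq:h} over an orthonormal basis of $\cY^\perp$, we obtain
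\[
d^{-2}|w|^2\le|\Pi w|^2\le(1-|\lambda_1\lambda_2|^2)\,d^3(4d+d^7)\,|w|^2 .
\]
Hence $|\lambda_2|^4\le1-d^{-12}/2$, and so $|\lambda_2|\le1-d^{-13}$.

Next let $\cU$ and $\cU'$ be the kernels of $\prod_{i\ge1}(S-\lambda_i)$ and $\prod_{i\ge2}(S-\lambda_i)$ in complex $\ell_2$. They have dimensions $d$ and $d-1$, and $u=u^x$ lies in $\cU$ by Cayley--Hamilton. In Schur form, $S|_{\cU'}$ is a diagonal matrix of norm at most $1-d^{-13}$ plus a strictly triangular matrix of norm at most $2$. Products containing $d$ strictly triangular factors vanish. With $T=d^{15}$, it follows that
\[
\|S^T|_{\cU'}\|\le d\,(2T)^d(1-d^{-13})^{T-d}\le d^{-1/2}.
\]
Let $e\in\cU$ be a unit vector orthogonal to $\cU'$, and write $S^ju=\gamma_je+u_j'$ with $u_j'\in\cU'$. Then $\sum_j(|\gamma_j|^2+|u_j'|^2)=D(u)$. The $j$th column of $\cH_{S^Tu}$ is $\gamma_jS^Te+S^Tu_j'$. The first terms form a matrix of rank at most one and Frobenius norm at most $\sqrt{D(u)}$. The second terms form a matrix of rank at most $d$ and Frobenius norm at most $\sqrt{D(u)/d}$. Therefore $\|\cH_{S^Tu}\|_*\le2\sqrt{D(u)}$.

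Since $\xi_t\to0$, we have $\sum_tu_t=-1$. Lemma \ref{lem:hankel} now gives
\[
1\le\sum_{t<T}|u_t|+\Bigl|\sum_{t\ge T}u_t\Bigr|\le\bigl(\sqrt{H_T}+4\bigr)\sqrt{D(u)},
\]
and $H_T\le1+15\log d$.
\end{proof}

\step3 We reduce from monotone not-all-equal 3-SAT, which is NP-complete \citep{schaefer}. An instance is a family of triples in $\{1,\dots,n\}$. It is satisfiable if some $a\in\{\pm1\}^n$ is nonconstant on every triple. Let $r$ be $2n$ plus the number of triples. By adding unused variables, we may assume that $r$ is as large as needed.

\begin{lemma}\label{lem:space}
Let $m\ge1$ and $d=(3r^4+1)m$. In time polynomial in $d$, one can construct a rational subspace $\cY\subseteq\RR^d$ with the following properties.
\begin{enumerate}
\item[(a)] If the instance is satisfiable, there is a rational polynomial $\chi_1$ of degree at most $d-m$ and of bit length polynomial in $d$, such that $1/200\le|\chi_1(\zeta)|\le7$ for $|\zeta|\le1$ and $\zeta^l\chi_1\in\cY$ for $0\le l<m$.
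\item[(b)] If the instance is unsatisfiable, $\cY$ is separated.
\end{enumerate}
\end{lemma}
\begin{proof}
For $\kappa=(\kappa_0,\dots,\kappa_n)\in\CC^{n+1}$, let $g_1(z;\kappa),\dots,g_r(z;\kappa)$ be the polynomials
\begin{align}
&\kappa_0+\kappa_i\,z(2z-1)/4&&\text{for each }i,\label{eq:g1}\\
&\tfrac12(\kappa_0+\kappa_i)(1+4z/5)^3+\tfrac12(\kappa_0-\kappa_i)(1-4z/5)^3&&\text{for each }i,\label{eq:g2}\\
&\kappa_0+(\kappa_i+\kappa_{i'}+\kappa_{i''})\,z/2&&\text{for each triple }\{i,i',i''\}.\label{eq:g3}
\end{align}
They are linear in $\kappa$, and $|g_j(z;\kappa)-\kappa_0|\le5|z|\,\|\kappa\|_\infty$ for $|z|\le1$. If $a$ is a satisfying assignment and $\kappa=(1,a)$, all of them have modulus at least $1/125$ on the closed unit disc.

Let $\mathcal G$ be the compact set of complex polynomials of degree at most three whose largest coefficient has modulus in $[1/100,6]$ and which have a zero with $1/403\le|z|\le0.9$. We claim that if the instance is unsatisfiable and $\|\kappa\|_\infty=1$, then some $g_j(\cdot\,;\kappa)$ lies in $\mathcal G$. There are three cases.

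First, suppose $|\kappa_0|\le1/100$. Some $i$ has $|\kappa_i|=1$, and \eqref{eq:g1} vanishes at $(1+\sqrt{1-32\kappa_0/\kappa_i})/4$. This point is within $0.08$ of $1/2$.

Second, suppose $|\kappa_0|>1/100$ and some $a_i=\kappa_i/\kappa_0$ is at distance at least $1/4$ from both $1$ and $-1$. Then $(a_i-1)/(a_i+1)$ has modulus in $[1/9,9]$. Take its cube root $q$ with $|\arg q|\le\pi/3$, and put $y=(q-1)/(q+1)$. Then \eqref{eq:g2} vanishes at $z=5y/4$. Since $|q|+1/|q|\le3$,
\[
|y|^2\le\frac{|q|+1/|q|-1}{|q|+1/|q|+1}\le\frac12,
\]
so $|z|\le0.9$. The equation $1+3y^2+a_i(3y+y^3)=0$ and $|a_i|\le100$ give $|z|\ge|y|\ge1/403$.

Third, suppose $|\kappa_0|>1/100$ and every $\kappa_i/\kappa_0$ is within $1/4$ of a sign. These signs are constant on some triple. The corresponding polynomial \eqref{eq:g3} has a zero of modulus in $[8/15,8/9]$. This proves the claim.

Let $\Omega=\{s\in\CC:0.1<\operatorname{Re}s<7,\ |\operatorname{Im}s|<4\}$. For $g\in\mathcal G$, the function $g(e^{-s})$ has a zero in $\Omega$ and is not identically zero. By compactness of $\mathcal G$ and Hurwitz's theorem, there is an absolute constant $\epsilon_0>0$ with the following property:
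\begin{equation}\label{eq:hurwitz}
\text{if $G$ is analytic on $\Omega$, $g\in\mathcal G$, and }\sup_{s\in\Omega}|G(s)-g(e^{-s})|\le\epsilon_0,\text{ then $G$ has a zero in $\Omega$.}
\end{equation}

We now combine the $g_j$ into one polynomial. Put $L=r^3$. For $0<|j|\le r$, let
\[
\omega_j=\frac{r+\mathrm ij}{r-\mathrm ij},\qquad \varphi_j(\zeta)=\Bigl(\frac{1+\zeta/\omega_j}2\Bigr)^L,
\]
and define
\[
f(\zeta;\kappa)=\kappa_0+\sum_{0<|j|\le r}\bigl[g_{|j|}(\varphi_j(\zeta);\kappa)-\kappa_0\bigr].
\]
This polynomial has degree at most $3L$ and is linear in $\kappa$. Its coefficients are rational for rational $\kappa$, because $\omega_{-j}=\overline{\omega_j}$. The $\omega_j$ lie on the unit circle at mutual distances at least $1/r$. For $|\zeta|\le1$, the parallelogram law gives $|\varphi_j(\zeta)|^2\le(1-|\zeta-\omega_j|^2/4)^L$. If $\omega_j$ is a nearest point to $\zeta$, all the others are at distance at least $1/(2r)$. Hence
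\begin{equation}\label{eq:local}
|f(\zeta;\kappa)-g_{|j|}(\varphi_j(\zeta);\kappa)|\le10re^{-r/32}\|\kappa\|_\infty,
\qquad |f(\zeta;\kappa)|\le7\|\kappa\|_\infty .
\end{equation}
Put $N=rm$, so that $d=3LN+m$. Let $\cY$ consist of the polynomials $f(\zeta^N;p(\zeta))$, where $p$ ranges over vectors of $n+1$ real polynomials of degree below $m$. For a satisfying assignment $a$, the polynomial $\chi_1(\zeta)=f(\zeta^N;(1,a))$ has the properties in (a), by \eqref{eq:local}.

To prove (b), suppose that $w$ has no zeros in the open unit disc and $|\Pi w|<|w|/d$. Then $w-\Pi w=f(\zeta^N;p(\zeta))$ for some nonzero complex $p$. Rescale so that $\max_{|\zeta|\le1}\|p(\zeta)\|_\infty=1$. The maximum is attained at some $\zeta_*$ on the unit circle, and we put $\kappa=p(\zeta_*)$. By \eqref{eq:local} and Parseval's identity, $|w-\Pi w|\le7$. Thus $|w|\le14$, and the polynomial $\Pi w$ is bounded by $14/\sqrt d$ on the disc.

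By the claim, $g_j(\cdot\,;\kappa)\in\mathcal G$ for some $j$. Let $\zeta_0$ be an $N$th root of $\omega_j$ within $\pi/N$ of $\zeta_*$. Using the principal branch, define
\[
\zeta(s)=\zeta_0\,(2e^{-s/L}-1)^{1/N},\qquad s\in\Omega .
\]
Uniformly on $\Omega$, $2e^{-s/L}-1=1-2s/L+O(L^{-2})$. For large $r$ it follows that $|\zeta(s)|<1$, that $|\zeta(s)-\zeta_*|\le4/N$, and that $\omega_j$ is the nearest point to $\zeta(s)^N$. Moreover $\varphi_j(\zeta(s)^N)=e^{-s}$. Bernstein's inequality bounds the derivative of each component of $p$ by $m$ on the disc, so $\|p(\zeta(s))-\kappa\|_\infty\le4/r$. With \eqref{eq:local},
\[
|w(\zeta(s))-g_j(e^{-s};\kappa)|\le14/\sqrt d+28/r+10re^{-r/32}\le\epsilon_0 .
\]
By \eqref{eq:hurwitz}, $w$ has a zero in the open unit disc, a contradiction.
\end{proof}

\step4 We prove part (i). Take $m=r^{\lceil8/\epsilon\rceil}$, so that $m\ge d^{1-\epsilon/2}/4$, and take $\cY$ from Lemma \ref{lem:space}. Let $\mu_l=1-2^{-l}/d$ and $\xi_t^\circ=m^{-1}\sum_{l=1}^m\mu_l^t$ for all integers $t$. We use \eqref{eq:data} with
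\[
x^\circ=(\xi_0^\circ,\dots,\xi_{-d+1}^\circ),\qquad \Psi_0=x^\circ(x^\circ)^\top+d^{-7}\Pi .
\]
These data are rational and computable in polynomial time.

Suppose that the instance is unsatisfiable. For any stable $K$, either $U(K)>1$ or $U_0(K;\Pi)\le d^7$. In the second case Lemma \ref{lem:slow} applies to $x^\circ$, since $\xi_0^\circ=1$. Hence, for every $\delta$,
\begin{equation}\label{eq:no}
U^*\ge c/\log d .
\end{equation}

Suppose that the instance is satisfiable. Let $K^\circ$ be the stable gain with
\[
\chi(\zeta)=\frac{\chi_1(\zeta)}{\chi_1(0)}\prod_{l=1}^m(1-\mu_l\zeta).
\]
From $x^\circ$ it generates the sequence $\xi^\circ$, with input $-v^\circ$. This costs at most $3/m$ by Lemma \ref{lem:ramp}.

Now start from a unit vector $y\in\cY^\perp$. Since $y$ is orthogonal to $\zeta^l\chi_1$, we have $(\chi_1\xi)_{-l}=0$ for $0\le l<m$. For $t\ge1$, the sequence $\chi_1\xi$ is annihilated by $\prod_l(1-\mu_l\zeta)$, so it vanishes identically. Let $\Xi(\zeta)=\sum_{t\ge0}\xi_t\zeta^t$. The coefficient of $\zeta^t$ in $\chi_1\Xi$ equals $-\sum_{j>t}\chi_{1,j}\xi_{t-j}$. It has modulus at most $7$, and it is zero for $t\ge d$. The bounds on $\chi_1$ and Bernstein's inequality then give $|\Xi|+|\Xi'|\le Cd^2$ on the closed unit disc. By Parseval's identity, $D(u^y)\le4\sum_t(t+1)\xi_t^2\le Cd^4$. Therefore
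\[
U_0(K^\circ;\Psi_0)\le3/m+Cd^{-2}\le3.5/m .
\]
The number $\Upsilon(K^\circ,\Psi_0)$ is obtained by solving nonsingular rational linear systems of polynomial bit length. It is thus at most $2^{\mathrm{poly}(d)}$, for a polynomial that does not depend on the instance or the assignment. In \eqref{eq:reg} we can therefore choose $\delta=4^{-\mathrm{poly}(d)}$ in advance, with $\sigma$ rational, so that
\begin{equation}\label{eq:yes}
U^*\le U(K^\circ)\le4/m .
\end{equation}
We supply the stable gain $K_0=(1,0,\dots,0)$, for which $J(K_0)\ge1\ge J(K^\circ)$.

On a satisfiable instance, an algorithm with ratio $d^{1-\epsilon}$ returns $K$ with $U(K)\le16d^{-\epsilon/2}$, by \eqref{eq:yes}. For large $r$ this is below the bound in \eqref{eq:no}. Since $U(K)$ can be computed exactly in polynomial time, the algorithm decides satisfiability.

\step5 For part (ii), define $x^\circ$ as above with $m=d$. Use \eqref{eq:data} with one small $\delta$ and the two choices $\Psi_0=x^\circ(x^\circ)^\top$ and $\Psi_0=I$. In the first system, the gain with $\chi=\prod_{l\le d}(1-\mu_l\zeta)$ shows that $U^*\le4/d$. In the second, $K_0=(1,0,\dots,0)$ shows that $U^*\le2$. If $K$ has ratio at most $d$ on the second system, then $U_0(K;I)\le2d$. The subspace $\{0\}$ is separated, so Lemma \ref{lem:slow} gives $U(K)\ge c/\log d$ on the first system.
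\end{proof}

\section{Conclusion}

For ergodic LQR, we have determined the worst-case ratio of actor-critic on its bilevel program to within an additive one, and its order at every level of conditioning. This order is optimal among methods that remain nearly optimal for the control cost. For unrestricted polynomial-time algorithms, a gap remains between the hardness factor $d^{1-\epsilon}$ and the guarantee $4d^2+1$. Our reduction also uses exponentially small entries, written in binary, so it leaves open the best ratio on polynomially conditioned systems.

\appendix
\section{Proofs of the Auxiliary Results}\label{app}

\subsection{Proof of Proposition \ref{prop:U}}
Write $u=-Kx+\sigma\eta$, with $\eta$ standard Gaussian and independent of $x$. The quadratic form of $\Theta_K$ at $(x,-Kx)$ equals $x^\top P_Kx$. The cross term in $\eta$ has mean zero, and the quadratic term has mean $\sigma^2\tr(R+B^\top P_KB)$. This gives the equality in \eqref{eq:U1}. The inequality follows from $\Sigma_K\succeq\Psi_\sigma$.

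Expand $P_K$ and $\Sigma_K$ as Lyapunov series. The exponent $t$ arises from $t+1$ pairs of terms, which gives \eqref{eq:U2}.

The recursion for $X_t$ follows from $M_K=M_{K^*}+B(K^*-K)$. Summing \eqref{eq:square} along a noiseless trajectory of $K$ gives
\[
P_K=P^*+\sum_{t\ge0}(M_K^t)^\top(K^*-K)^\top R_*(K^*-K)M_K^t\succeq P^* .
\]
Hence $\tr[P_KM_K^s\Psi_\sigma(M_K^s)^\top]=\|X_s\|_\fro^2+\sum_{t\ge s}\|V_t\|_\fro^2$. The case $s=0$ and the sum over $s\ge0$ are the two identities in \eqref{eq:U3}. \qed

\subsection{Proof of Lemma \ref{lem:hankel}}
The block $V_t$ occurs $t+1$ times in $\cH_V$, which gives the identity. For complex unit vectors $a,b$ and $|\zeta|=1$, consider the scalar matrix $h_{ij}=\zeta^{i+j}a^{\mathsf H}V_{i+j}b$. It is obtained by multiplying $\cH_V$ on both sides by contractions, so $\|h\|_*\le\|\cH_V\|_*$. Separating even and odd times,
\[
a^{\mathsf H}\Bigl(\sum_tV_t\zeta^t\Bigr)b=\sum_ih_{ii}+\sum_ih_{i+1,i}.
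\]
Each sum is the trace of $h$ times a contraction, and so has modulus at most $\|h\|_*$. The last inequality of the lemma is Cauchy--Schwarz with weights $t+1$. \qed

\subsection{Proof of Lemma \ref{lem:ramp}}
Each sequence $(1-\mu_l)\mu_l^t$ sums to one, and
\[
D(v^\circ)=\frac1{m^2}\sum_{l,l'=1}^m\frac{(1-\mu_l)(1-\mu_{l'})}{(1-\mu_l\mu_{l'})^2}.
\]
Since $1-\mu_l\mu_{l'}\ge\max\{1-\mu_l,1-\mu_{l'}\}$, each term is at most $\eta^{|l-l'|}$. Each row therefore sums to at most $3$. As $\eta\to0$, the off-diagonal terms vanish, and the diagonal terms $(1+\mu_l)^{-2}$ tend to $1/4$. \qed

\end{document}
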